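\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Euler--Lagrange equation with a delta indefinite integral\\
for absolutely continuous minimizers on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove the Euler--Lagrange equation for absolutely continuous minimizers
of variational problems on an arbitrary time scale, with a Lagrangian that
depends on a delta indefinite integral. The theorem of Martins and Torres
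[Comput. Math. Appl. 61 (2011), 2424--2435], like the maximum principles on
time scales, requires the minimizer to have a bounded derivative. We replace
this requirement by two conditions that it implies. The equation then holds
outside a closed Lebesgue null set containing no endpoint of a gap of the
time scale, and every such set occurs. For autonomous problems with at least
two unknown functions we also determine all possible exceptional sets. In
particular, the Clarke--Vinter regularity theorem for systems holds on all
subintervals of a compact time scale if and only if there are finitely many gaps.
\end{abstract}

\section{Introduction}

Let $\T$ be a time scale with jump operators $\sigma$, $\rho$ and graininess
$\mu$ \cite{BP}, and let $a<b$ be two of its points. Nothing else is assumed
about $\T$. We study the problem
\begin{equation}\label{P}
\cL(y)=\int_a^b L\bigl(t,y^\sigma(t),y^\Delta(t),z(t)\bigr)\Delta t
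\longrightarrow\min,\qquad
z(t)=\int_a^t g\bigl(\tau,y^\sigma(\tau),y^\Delta(\tau)\bigr)\Delta\tau,
\end{equation}
where $y(t)\in\R^n$ and $z(t)\in\R^\ell$, among absolutely continuous functions with
\begin{equation}\label{BC}
y(a)=\alpha,\qquad y(b)=\beta.
\end{equation}
Martins and Torres \cite[Theorem~4]{MT} obtained the Euler--Lagrange equation
of this problem for $n=\ell=1$, a delta differentiable $\sigma$, and extremizers
of class $C^1_{rd}$. Regarding $z$ as a state variable leads to the maximum
principles of Hilscher and Zeidan \cite{HZ}, for piecewise rd-continuous
controls, and of Bourdin and Tr\'elat \cite{BT}, for essentially bounded
controls. All these results need $y^\Delta$ to be bounded, which the direct
method does not guarantee.

For $\T=\R$ and $L$ independent of $z$, the unbounded case is classical.
Minimizers satisfy the equation outside a closed null set, by Tonelli's theorem
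\cite{Tonelli} and its extensions \cite{CV,CKOPW}. They may violate its integral
form \cite{BM}, and every closed null set occurs \cite{Davie}. For autonomous
superlinear Lagrangians the set is empty \cite{CV}. For control problems on $\R$,
growth conditions that make minimizers Lipschitz are given in \cite{Torres}.
We know of no such theory on time scales, even for $L$ independent of $z$.
A statement about Lebesgue almost every point would not be enough, since it says
nothing when $\T$ is, for example, the Cantor set.

In Subsection~\ref{sec:EL} we prove the Euler--Lagrange equation of
\eqref{P}--\eqref{BC} outside a closed set of $\Delta$-measure zero, with no
convexity and no growth condition on the derivatives in $y$ and $y^\Delta$
(Theorem~\ref{main}). In the convex case we give a necessary and sufficient
condition for its integral form. Free endpoints are treated in
Subsection~\ref{sec:NBC}. In Subsection~\ref{sec:sing} we show that our
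description of the exceptional set is exact on every time scale.
Subsection~\ref{sec:aut} gives the exact description for autonomous systems.
There the exceptional set can be nonempty, although it is always empty in both
continuous and discrete time. Section~\ref{sec:app} contains applications, among
them a smooth problem in which the indefinite integral makes the equation fail at
every interior point.

Several of our tools come from the real case. Cutting off large velocities is a
standard device in regularity theory, and the continuation argument for the integral
form follows \cite{BM,CV}. Penalties that vanish along a prescribed curve go back to
Mani\`a \cite{Mania}, and the strategy of forcing all functions of low cost to be
singular is Davie's \cite{Davie}.

\section{Preliminaries}

Intervals are intersected with $\T$ unless they are called real, and we may suppose
that $\T=[a,b]$. If $s<b$ is right-scattered, then $s$ and $\sigma(s)$ are the
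\emph{endpoints of a gap}. The $\Delta$-measure $|E|$ of $E\subset[a,b)$ is its
Lebesgue measure plus $\sum_{s\in E}\mu(s)$, so $|[c,d)|=d-c$. The integral
$\int_c^d$ is taken over $[c,d)$. ``Almost everywhere'' refers to this measure and
therefore includes all right-scattered points. ``Bounded'' means essentially bounded.
A function $y$ is absolutely continuous if $y(t)=y(a)+\int_a^t h\,\Delta\tau$ with $h$
integrable, and then $y^\Delta=h$ a.e.; see \cite[Section~2.1]{BT}. We put
\[
\|y\|=|y(a)|+\int_a^b|y^\Delta|\Delta t,\qquad
\{y\}(t)=(t,y^\sigma(t),y^\Delta(t)),\qquad [y](t)=(\{y\}(t),z(t)),
\]
and write $\partial_i$ for the derivative in the $i$th argument.

Our standing assumptions are:
\begin{enumerate}
\item $L(t,y,v,z)$ and $g(t,y,v)$ are measurable in $t$ and of class $C^1$ in the
other variables;
\item $L$, $g$ and their derivatives in $y,v,z$ are bounded on bounded sets.
\end{enumerate}

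\begin{Definition}
An absolutely continuous $y$ is \emph{admissible} if $g\{y\}$ and $L[y]$ are integrable.
An admissible $y_*$ satisfying the boundary conditions is a \emph{local minimizer} if
there is $\delta>0$ such that $\cL(y_*)\le\cL(y)$ for every admissible $y$ that satisfies
the boundary conditions and
\[
\|y-y_*\|<\delta,\qquad
|y^\Delta-y_*^\Delta|<\delta\ \text{ a.e. on }\{|y_*^\Delta|\le1/\delta\}.
\]
\end{Definition}

For Lipschitz $y_*$ this is weak local minimality. Global minimizers and local minimizers
for $\|\cdot\|$ or for the uniform norm are always included. Maximizers are handled by
changing the sign of $L$.

\begin{Definition}
The \emph{singular set} of $y$ consists of the points of $\T$ that have no neighborhood
on which $y^\Delta$ is bounded.
\end{Definition}

The singular set is closed, and $y^\Delta$ is bounded on each interval $[c,d]$ that avoids it.

Let $y_*$ be admissible, with indefinite integral $z_*$. When $\partial_4L[y_*]$ is
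integrable we set
\[
p(t)=\int_{\sigma(t)}^b\partial_4L[y_*](\tau)\Delta\tau,\qquad
K(t,y,v)=L(t,y,v,z_*(t))+p(t)\cdot g(t,y,v).
\]
The following conditions replace the boundedness of $y_*^\Delta$.
\begin{description}
\item[(H1)] There are $r>0$ and an integrable $f_0$ such that
$|\partial_4L(\{y_*\}(t),z_*(t)+\xi)|\le f_0(t)$ for a.e.\ $t$ and all $|\xi|\le r$.
\item[(H2)] There is $\omega>0$ such that for every $\Lambda>0$ there is $M>0$ with
\[
K\{y_*\}\ge\omega\,|g\{y_*\}|+\Lambda\,|y_*^\Delta|\quad\text{a.e. on }\{|y_*^\Delta|>M\}.
\]
\end{description}

\begin{Remark}\label{rem:H}
Both conditions hold if $y_*$ is Lipschitz. They hold for every admissible $y_*$ if,
uniformly in $t$ and for $(y,z)$ in bounded sets,
\begin{equation}\label{data}
|\partial_4L|\le C(1+|L|),\qquad \frac{L}{|v|+|g|}\to+\infty\quad\text{as }|v|\to\infty.
\end{equation}
Indeed, Gronwall's inequality in the variable $z$ gives (H1) with $f_0$ a multiple of
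$1+|L[y_*]|$, and (H2) follows because $p$ is bounded.
\end{Remark}

The first lemma reduces $\cL$ to the integral of $K$, for variations that may change the
derivative by large amounts.

\begin{Lemma}\label{red}
Suppose that $\|y_j-y_*\|\to0$ and that, for some constant $M$, one of the following holds:
\begin{enumerate}
\item[(a)] (H1) is satisfied, and for every $j$ and a.e.\ $t$ either
$\{y_j\}(t)=\{y_*\}(t)$ or $|y_j^\Delta(t)|\le M$;
\item[(b)] $\partial_4L[y_*]$ is integrable, and there are $c_j\in\T$ such that $y_j=y_*$ on
$[a,c_j]$ and $|y_j^\Delta|\le M$ a.e.\ on $[c_j,b)$.
\end{enumerate}
Then $y_j$ is admissible for large $j$ and, with
$\Gamma_j=\int_a^b|g\{y_j\}-g\{y_*\}|\Delta t$,
\[
\cL(y_j)-\cL(y_*)=\int_a^b\bigl(K\{y_j\}-K\{y_*\}\bigr)\Delta t+o(\Gamma_j).
\]
\end{Lemma}

\begin{proof}
The functions $g\{y_j\}-g\{y_*\}$ tend to zero in measure and are dominated by
$C+|g\{y_*\}|$. Hence $\Gamma_j\to0$. The difference $\zeta_j=z_j-z_*$ satisfies
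$|\zeta_j|\le\Gamma_j$. Write
\[
L[y_j]=L(\{y_j\},z_*)+(\partial_4L[y_*]+R_j)\cdot\zeta_j,\qquad
R_j=\int_0^1\partial_4L(\{y_j\},z_*+\theta\zeta_j)\,d\theta-\partial_4L[y_*].
\]
The term $L(\{y_j\},z_*)$ is dominated by $C+|L[y_*]|$. For large $j$ we have
$|R_j|\le C+2f_0$ in case (a). In case (b), $R_j=0$ on $[a,c_j)$ and
$|R_j|\le C+|\partial_4L[y_*]|$ on $[c_j,b)$. Thus $y_j$ is admissible. Since $R_j\to0$ in
measure, $\int_a^bR_j\cdot\zeta_j\,\Delta t=o(\Gamma_j)$. Finally, Fubini's theorem gives
\[
\int_a^b\partial_4L[y_*]\cdot\zeta_j\,\Delta t
=\int_a^bp\cdot\bigl(g\{y_j\}-g\{y_*\}\bigr)\Delta t.\qedhere
\]
\end{proof}

The second lemma is the usual compactness and semicontinuity statement of the direct
method. It is used only to construct examples. Let $X_C$ be the set of absolutely
continuous $y$ with $y(a)=\alpha$ and $\int_a^b|y^\Delta|^2\Delta t\le C$, with the uniform
distance.

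\begin{Lemma}\label{cpt}
The space $X_C$ is compact. If $f(t,y,v,z)\ge0$ is smooth and convex in $v$, and $g$ is
smooth and independent of $v$, then $y\mapsto\int_a^bf[y]\Delta t$ is lower semicontinuous
on $X_C$. In particular, it has a positive lower bound on each closed subset on which it
has no zero.
\end{Lemma}

\begin{proof}
The functions in $X_C$ are equicontinuous. So every sequence in $X_C$ has a subsequence
with $y_j\to y\in X_C$ uniformly and $y_j^\Delta\to y^\Delta$ weakly in $L^2$. Then
$z_j\to z$ uniformly. Convexity gives
\[
f[y_j]\ge f(t,y_j^\sigma,y^\Delta,z_j)
+\partial_3f(t,y_j^\sigma,y^\Delta,z_j)\cdot(y_j^\Delta-y^\Delta).
\]
Integrate over $\{|y^\Delta|\le R\}$, let $j\to\infty$, and then let $R\to\infty$.
\end{proof}

\section{Main results}

The momentum and the force along $y_*$ are
\[
P=\partial_3K\{y_*\}=\partial_3L[y_*]+p\,\partial_3g\{y_*\},\qquad
Q=\partial_2K\{y_*\}=\partial_2L[y_*]+p\,\partial_2g\{y_*\}.
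\]
The Euler--Lagrange equation of \cite{MT} is $P^\Delta=Q$. We say that its
\emph{integral form holds on $[c,d]$} if $Q$ is integrable on $[c,d)$ and
$P(t)-\int_c^tQ\,\Delta\tau$ is a.e.\ constant there. The \emph{convex case} is the one in
which $K(t,y_*^\sigma(t),\cdot)$ is convex for a.e.\ $t$.

\subsection{Euler--Lagrange equation}\label{sec:EL}

\begin{Theorem}[Necessary optimality condition for \eqref{P}--\eqref{BC}]\label{main}
Let $y_*$ be a local minimizer that satisfies (H1) and (H2), and let $S$ be its singular set.
\begin{enumerate}
\item The closed set $S$ is Lebesgue null and contains no endpoint of a gap; hence it has
$\Delta$-measure zero. If $c<d$ and $y_*^\Delta$ is bounded on $[c,d)$, then
$[c,d]\cap S=\emptyset$.
\item There is a unique function $\pi:\T\setminus S\to\R^n$ such that $\pi=P$ a.e.\ and
$\pi(d)-\pi(c)=\int_c^dQ\,\Delta t$ whenever $[c,d]\cap S=\emptyset$. It is locally Lipschitz.
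With this representative of the expression in parentheses, the equation
\begin{equation}\label{EL}
\frac{\Delta}{\Delta t}\Bigl(\partial_3L[y_*]+p\,\partial_3g\{y_*\}\Bigr)
=\partial_2L[y_*]+p\,\partial_2g\{y_*\}
\end{equation}
holds a.e.\ on $[a,b)$, and in particular at every right-scattered point.
\item In the convex case the following are equivalent for $c<d$:
\begin{enumerate}
\item $[c,d]\cap S=\emptyset$;
\item the integral form holds on $[c,d]$;
\item $|Q|/(1+|P|)$ is integrable on $[c,d)$.
\end{enumerate}
\end{enumerate}
\end{Theorem}

\begin{proof}
Write $v_*=y_*^\Delta$.

\emph{Step 1. If $v_*$ is bounded on $[c,d)$, then the integral form holds on $[c,d]$.}
Let $h$ be continuous on $[c,d]$ with $\int_c^dh\,\Delta t=0$. Put
$\eta(t)=\int_c^th\,\Delta\tau$ on $[c,d]$ and $\eta=0$ elsewhere. Apply Lemma~\ref{red} to
$y_*+\epsilon_j\eta$, with $\epsilon_j\to0$ of either sign. Since $\Gamma_j=O(|\epsilon_j|)$,
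minimality and Fubini's theorem give
\[
0=\int_c^d(P\cdot h+Q\cdot\eta^\sigma)\Delta t
=\int_c^d\Bigl(P(t)-\int_c^tQ\,\Delta\tau\Bigr)\cdot h(t)\,\Delta t.
\]
Continuous functions of mean zero are dense among square integrable functions of mean
zero, so the last parenthesis is a.e.\ constant.

\emph{Step 2. Let $R\ge1$, $c_j<d_j$ and $I_j=[c_j,d_j)$. If
\begin{equation}\label{small}
\frac1{|I_j|}\int_{I_j\cap\{|v_*|>R\}}|v_*|\,\Delta t\longrightarrow0,
\end{equation}
then $v_*$ is bounded on some $I_j$.}
For $\varrho\ge1$ let $C_\varrho$ be an upper bound of
\[
|K|+|\partial_2K|+|\partial_3K|+\omega\bigl(|g|+|\partial_2g|+|\partial_3g|\bigr)
\]
for $|y|\le\max|y_*|+1$ and $|v|\le\varrho+1$. Put $\Lambda=2C_R(b-a+1)+1$, and take
$M>\max\{R+1,1/\delta\}$ as in (H2). Split $I_j$ into
\[
E_j=I_j\cap\{|v_*|\le R\},\quad D_j=I_j\cap\{R<|v_*|\le M\},\quad B_j=I_j\cap\{|v_*|>M\}.
\]
If the claim is false, then $m_j=\int_{B_j}|v_*|\Delta t>0$ for all $j$. By \eqref{small},
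$|E_j|/|I_j|\to1$, $|D_j|\to0$ and $m_j/|E_j|\to0$. For large $j$ define
\[
h_j=\frac1{|E_j|}\int_{B_j}v_*\,\Delta t,\qquad
y_j(t)=y_*(t)+\int_a^t\bigl(h_j\one_{E_j}-v_*\one_{B_j}\bigr)\Delta\tau.
\]
Then $y_j$ satisfies \eqref{BC}, $\|y_j-y_*\|\le2m_j\to0$, and $|h_j|\le m_j/|E_j|\to0$.
Moreover, $\{y_j\}=\{y_*\}$ a.e.\ off $I_j$, and $|y_j^\Delta|\le M$ on $I_j$. Minimality and
Lemma~\ref{red} give, for large $j$,
\[
0\le\int_{I_j}\Phi_j\,\Delta t,\qquad
\Phi_j=K\{y_j\}-K\{y_*\}+\omega\,|g\{y_j\}-g\{y_*\}|.
\]
On $E_j$ we have $\Phi_j\le C_R(2m_j+|h_j|)$. On $D_j$ the velocity is unchanged, so
$\Phi_j\le2C_Mm_j$. On $B_j$ the new velocity is zero, so (H2) gives
$\Phi_j\le C_R-\Lambda|v_*|\le(C_R-\Lambda)|v_*|$. Therefore
\[
0\le\bigl(2C_R(b-a+1)+2C_M|D_j|-\Lambda\bigr)m_j=(2C_M|D_j|-1)m_j,
\]
which is false for large $j$.

\emph{Step 3. Proof of item 1.}
Suppose that $|v_*|\le R$ on $[c,d)$, where $R\ge1$ and $c<d$. If $c>a$ is left-dense, let
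$c_j$ increase strictly to $c$; otherwise put $c_j=c$. Choose $d_j\ge d$ in the symmetric way.
Since $|I_j\setminus[c,d)|\to0$ and $|I_j|\ge d-c$, condition \eqref{small} holds. Each
$[c_j,d_j]$ is a neighborhood of $[c,d]$ in $\T$, so Step~2 shows that $[c,d]\cap S=\emptyset$.
Taking $d=\sigma(c)$, we see that $S$ contains no endpoint of a gap.

Extend $v_*$ to the real interval from $a$ to $b$ by making it constant on each real interval
$[s,\sigma(s))$. Delta integrals then become Lebesgue integrals. Lebesgue almost every
$t\in[a,b)$ is right-dense and is a Lebesgue point of $|v_*|\one_{\{|v_*|>R\}}$ for all integers
$R\ge1$. For such $t$, condition \eqref{small} holds with $R>|v_*(t)|$, $c_j=t$ and
$d_j\downarrow t$. Hence $v_*$ is bounded on some $[t,d_j)$, and $t\notin S$ by the previous
paragraph.

\emph{Step 4. Proof of item 2.}
Let $J$ be a component of the complement of $S$ in the real interval from $a$ to $b$. Since $S$
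contains no endpoint of a gap, $J\cap\T$ is an increasing union of intervals $[c,d]$ with $c<d$.
Fix $t_1\in J\cap\T$. By Step~1, $P(t)-\int_{t_1}^tQ\,\Delta\tau$ equals one constant $\pi_J$
a.e.\ on $J\cap\T$. The function $\pi(t)=\pi_J+\int_{t_1}^tQ\,\Delta\tau$ has the required
properties, and no other function does.

\emph{Step 5. Proof of item 3.}
Step~1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. Assume (c). By convexity,
$|P||v_*|\ge K\{y_*\}-K(t,y_*^\sigma,0)$. Together with (H2), this shows that
\begin{equation}\label{proper}
v_*\text{ is bounded on every set on which $P$ is bounded.}
\end{equation}
By item 1, $v_*$ is bounded on some nonempty $[c_1,d_1)\subset[c,d)$. Let $c_0$ be the infimum
of the $t\in[c,c_1]$ for which $v_*$ is bounded on $[t,d_1)$.

Suppose that the infimum is not attained. Then $c_0$ is right-dense, and there is
$t_1\in(c_0,c_1]$ with $\int_{c_0}^{t_1}|Q|/(1+|P|)\,\Delta t\le1/2$. Step~1, applied on the
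intervals $[t,d_1]$ with $t>c_0$, gives a vector $P_1$ such that
$P(s)=P_1-\int_s^{t_1}Q\,\Delta\tau$ a.e.\ on $(c_0,t_1)$. For $t\in(c_0,t_1)$, the essential
supremum $H$ of $|P|$ on $[t,t_1)$ is finite and satisfies $H\le|P_1|+(1+H)/2$. Thus
$|P|\le2|P_1|+1$ a.e.\ on $[c_0,t_1)$. By \eqref{proper}, $v_*$ is bounded on $[c_0,d_1)$, a
contradiction.

So the infimum is attained. If $c_0>c$, then boundedness extends further to the left: to
$\rho(c_0)$ if $c_0$ is left-scattered, and otherwise by Step~2 with $c_j\uparrow c_0$ and right
endpoints equal to $d_1$. Hence $c_0=c$. The same argument, with $Q$ integrated forward, shows
that $v_*$ is bounded on $[c_1,d)$. Item 1 now gives (a).
\end{proof}

\begin{Remark}
\begin{enumerate}
\item To recover \cite[Theorem~4]{MT}, note that for $[c,d]=[a,b]$ Step~1 uses only variations
in $C^1_{rd}$. It therefore applies to the extremizers considered there. If $P$ and $Q$ are
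rd-continuous, then $\pi=P$ and $\pi^\Delta=Q$ at every point of $[a,b)$. The differentiability
of $\sigma$, $\partial_3L[y]$ and $\partial_3g\{y\}$ assumed in \cite{MT} is not needed. Our second
standing assumption justifies the differentiation under the integral sign performed there. If $b$
is left-scattered, the momentum at $b$ must be read as $\pi(b)$, because $\cL$ does not involve
$y^\Delta(b)$.
\item Condition (H2) cannot be dropped from item 1. For any integrable $w\ge1$, a primitive of $w$
minimizes $\int_a^b(y^\Delta/w-1)^2\Delta t$.
\end{enumerate}
\end{Remark}

The equation makes sense as soon as $\partial_4L[y_*]$ is integrable. Example~\ref{ex} shows that
this does not suffice in place of (H1). In the convex case the only additional obstruction to the
integral form is at the point $b$.

\begin{Theorem}[Integral form without (H1)]\label{global}
Let $y_*$ be a local minimizer such that $\partial_4L[y_*]$ is integrable and (H2) holds. In the
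convex case the following are equivalent:
\begin{enumerate}
\item[(a)] $y_*$ is Lipschitz;
\item[(b)] the integral form holds on $[a,b]$;
\item[(c)] $|Q|/(1+|P|)$ is integrable, and $y_*^\Delta$ is bounded on $[c,b)$ for some $c<b$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Remark~\ref{rem:H} and Theorem~\ref{main}, (a) implies (b) and (c). By \eqref{proper}, (b)
implies (a). When the right endpoints of the intervals equal $b$, Steps~1 and~2 need only case (b)
of Lemma~\ref{red}. So the continuation to the left in Step~5, with $d_1=b$, does not use (H1). It
shows that (c) implies (a).
\end{proof}

\subsection{Natural boundary conditions}\label{sec:NBC}

A free endpoint is never singular.

\begin{Theorem}[Natural boundary conditions for \eqref{P}]
Let $y_*$ be a local minimizer of \eqref{P}, with one or both conditions \eqref{BC} omitted, and
assume (H1) and (H2). Then the conclusions of Theorem~\ref{main} hold. In addition,
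\begin{enumerate}
\item if $y(a)$ is free, then $a\notin S$ and $\pi(a)=0$;
\item if $y(b)$ is free, then $b\notin S$ and $\pi(b)=0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Theorem~\ref{main} applies because $y_*$ is a local minimizer for its own boundary values. If
$y(b)$ is free, add the point $b+1$ to $\T$, set $L=0$ and $g=0$ at $t=b$, and put
$y_*(b+1)=y_*(b)$. This gives a local minimizer with fixed endpoints that satisfies (H1) and (H2),
with the same $p$, $P$ and $Q$ on $[a,b)$. Now $b$ is right-scattered, so $b\notin S$ and
$\pi(b)=P(b)=0$. If $y(a)$ is free, add $a-1$ in the same way. Then $a\notin S$ and
$\pi(a)=P(a-1)+Q(a-1)=0$.
\end{proof}

\subsection{Singular sets}\label{sec:sing}

We call a Lagrangian $L(t,y,v)$ \emph{regular} if it is of class $C^\infty$ on $\R^{1+2n}$ and
$L-|v|^2$ is nonnegative and convex in $v$; we then take $g=0$. From now on ``minimizer'' means
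global minimizer. For regular $L$ minimizers exist by Lemma~\ref{cpt}, and all three items of
Theorem~\ref{main} apply to them.

Fix a smooth convex $\psi:\R\to\R$ with $\psi=0$ on $(-\infty,0]$, $\psi>0$ elsewhere, and
$\psi'\le1$. Recall that every closed subset of a Euclidean space is the zero set of a nonnegative
smooth function.

\begin{Theorem}[Characterization of singular sets]\label{sing}
A set $S\subset\T$ is the singular set of a minimizer for some regular Lagrangian and boundary
values if and only if it is closed, is Lebesgue null, and contains no endpoint of a gap. If such
an $S$ is nonempty, one can arrange that every minimizer has singular set $S$ and that
\begin{equation}\label{Lav}
\inf\{\cL(y):y\text{ Lipschitz, satisfying }\eqref{BC}\}>\min\cL.
\end{equation}
\end{Theorem}

\begin{proof}
Necessity is part of Theorem~\ref{main}. For the converse we may take $n=1$, since further
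components can be added with quadratic cost and zero boundary values. The empty set is realized
by $L=v^2$, so let $S\neq\emptyset$.

Choose smooth $\chi_k:\R\to[0,1]$, equal to $1$ near $S$, whose supports shrink to $S$ and meet
$[a,b)$ in $\Delta$-measure at most $4^{-k}$. Then $w=1+\sum_k\chi_k$ is smooth off $S$, square
integrable on $[a,b)$, and tends to $+\infty$ at $S$. Put $u(t)=\int_a^tw\,\Delta\tau$, $\alpha=0$,
$\beta=u(b)$ and $C=1+\int_a^bw^2\Delta t$. The union $F$ of the graphs of $u$ and $u^\sigma$ is
closed, because $\sigma(t')\to t$ as $t'\to t$, $t'\ne t$. Let $\phi\ge0$ be smooth with zero set
$F$, and define
\[
\Psi(t,y,v)=\psi(v-w(t))+\phi(t,y)\,\psi(v-w(t)+1)\quad(t\notin S),\qquad \Psi=0\quad(t\in S).
\]
This function is convex in $v$. It is smooth, since it vanishes near each point with $t\in S$.
Also, $\Psi\{u\}=0$ a.e. For $y$ satisfying \eqref{BC}, write $\eta=y-u$. At a.e.\ point where
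$\Psi\{y\}=0$ we have
\begin{equation}\label{hard}
\eta^\Delta\le0,\qquad\text{and}\qquad\eta^\Delta\le-1\ \text{ unless }(t,y^\sigma(t))\in F.
\end{equation}

For every $c<d$ there is $\epsilon>0$ with the following property: if \eqref{hard} holds a.e.\ on
$[c,d)$ and $|\eta|\le\epsilon$ on $[c,d]$, then $\eta$ has a zero in $[c,d]$. Indeed, if $[c,d]$ is
a real interval, then $\epsilon=(d-c)/3$ works. Otherwise take a right-scattered $s\in[c,d)$ and
$\epsilon=\mu(s)/3$. Then $\eta^\Delta(s)>-1$, so $y(\sigma(s))$ equals $u(s)$ or $u(\sigma(s))$.
The first value is excluded because $u(\sigma(s))-u(s)\ge\mu(s)$.

We now choose radii $r_k$, with $r_0=b-a$ and $0<r_{k+1}\le r_k/2$, and numbers $\epsilon_k>0$, such
that the sets $U_k=\{t\in\T:\dist(t,S)\le r_k\}$ satisfy
\begin{equation}\label{rigid}
|\eta|\le\epsilon_k\text{ on }U_k\ \text{ and }\ \Psi\{y\}=0\text{ a.e.\ on }U_k
\quad\Longrightarrow\quad\eta=0\text{ on }U_{k+1}.
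\end{equation}
For $k=0$, \eqref{hard} and \eqref{BC} give $\eta=0$ on $\T$, so we take $\epsilon_0=\infty$ and
$r_1=r_0/2$. Let $k\ge1$ and $s\in S$. There are points $c<d<s<c'<d'$ of $\T$ within distance $r_k$
of $s$. If $\epsilon_k$ is small, the hypothesis of \eqref{rigid} gives zeros of $\eta$ in $[c,d]$
and in $[c',d']$. Since $\eta$ is nonincreasing on $[c,d']$, it vanishes on $[d,c']$. If $s=a$ or
$s=b$, the boundary condition supplies the zero on the missing side. Finitely many of the
resulting neighborhoods cover $S$, which yields $\epsilon_k$ and $r_{k+1}$. No point of the compact
set $S$ is isolated in $\T$. So, after decreasing $\epsilon_k$, each $s\in S$ admits $t\in\T$ with
$\epsilon_k\le|t-s|\le r_k$.

Let $\theta_k:\R\to[0,1]$ be smooth, equal to $1$ on $U_k$, and supported within distance $2r_k$ of
$S$. Let $Y_k$ be the closed set of $y\in X_C$ with $y(b)=\beta$,
$\max_{U_k}|\eta|\le\epsilon_k$ and $\max_{U_{k+1}}|\eta|\ge\epsilon_{k+1}$. By \eqref{rigid} and
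Lemma~\ref{cpt}, there is $A_k>0$ such that $A_k\int_a^b\theta_k\Psi\{y\}\Delta t>C$ on $Y_k$. Set
\[
L(t,y,v)=v^2+\sum_{k\ge0}A_k\theta_k(t)\Psi(t,y,v).
\]
The sum is locally finite because $w\to\infty$ at $S$. Thus $L$ is regular, and $\cL(u)=C-1$.

Let $y$ satisfy \eqref{BC} and $\cL(y)\le C$. Then $y\in X_C$ and $y$ lies in no $Y_k$. By induction,
$|\eta|\le\epsilon_k$ on $U_k$ for all $k$. For $s\in S$ and $\epsilon_k\le|t-s|\le r_k$ we obtain
\[
\frac{y(t)-y(s)}{t-s}\ge\inf_{U_k\setminus S}w-2\longrightarrow\infty\qquad(k\to\infty).
\]
So the singular set of $y$ contains $S$, which also proves \eqref{Lav}. Finally, every
$t\in\T\setminus S$ belongs to an interval $[c,d]$, $c<d$, that avoids $S$. Only finitely many
$\theta_k$ are nonzero there, so $|Q|$ is at most a constant times $1+|y^\Delta|$. If $y$ is a
minimizer, item 3 of Theorem~\ref{main} shows that $t$ is not singular.
\end{proof}

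\subsection{Autonomous problems}\label{sec:aut}

Clarke and Vinter \cite{CV} proved that on a real interval every minimizer is Lipschitz if
$L=L(y,v)$ is locally Lipschitz, convex in $v$, and bounded below by a superlinear function of
$|v|$. On a finite time scale this is trivial. To describe the general case, we say that $s\in\T$ is
\emph{surrounded by gaps} if right-scattered points accumulate at $s$ from the left (unless $s=a$)
and from the right (unless $s=b$). Such a point is not an endpoint of a gap.

\begin{Theorem}[Singular sets of autonomous problems]\label{aut}
Let $n\ge2$. A set $S\subset\T$ is the singular set of a minimizer for some regular Lagrangian
$L(y,v)$ and boundary values if and only if it is closed, is Lebesgue null, and consists of points
surrounded by gaps. If such an $S$ is nonempty, one can arrange that every minimizer has singular
set $S$ and that \eqref{Lav} holds. The conditions are also necessary for $n=1$.
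\end{Theorem}

\begin{proof}
Suppose that a singular point $s$ is not surrounded by gaps. It is not an endpoint of a gap, so it
is an endpoint of a nondegenerate real interval contained in $\T$. The restriction of the minimizer
to this interval is a minimizer there, hence Lipschitz by the theorem of Clarke and Vinter. This
contradicts item 1 of Theorem~\ref{main}, and necessity follows.

For the converse we may take $n=2$, $\alpha=0$ and $S\ne\emptyset$. The two components will take
turns in recording the time, each while the speed of the other is being raised.

\emph{Step 1. Blocks and reference functions.}
A \emph{block} is an interval $[c,d]$, $c<d$, that meets $S$, where $c=a$ or $c$ is right-scattered,
and $d=b$ or $d$ is left-scattered. Its \emph{gates} are $c$, if $c\neq a$, and $\rho(d)$, if
$d\ne b$. Its \emph{core} is $[c',d']$, where $c'=\sigma(c)$ if $c\ne a$, $d'=\rho(d)$ if $d\ne b$,
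and otherwise $c'=a$, $d'=b$, respectively. By compactness, and by merging blocks that intersect,
$S$ can be covered by finitely many disjoint blocks inside any prescribed neighborhood of $S$. Their
cores form a neighborhood of $S$, and their total length can be made arbitrarily small.

We shall choose such covers, called generations $k=1,2,\dots$; the first consists of $[a,b]$ alone.
For generation $k$, let $W_k$ be the union of the intervals $[c,d)$, $G_k$ the set of gates, and
$N_k$ the union of the cores. The blocks of generation $k+1$ will lie in $N_k$ and within distance
$2^{-k}$ of $S$. In particular, $W_{k+1}\subset W_k\setminus G_k$. They will also satisfy
\begin{equation}\label{size}
3|W_{k+1}|\le4^{-k}\min\{1,\gamma_1,\dots,\gamma_{k-1}\},
\end{equation}
where $\gamma_k>0$ is chosen in Step~3, after generation $k+1$ and before generation $k+2$.

At stage $k$ let $j\in\{1,2\}$ have the parity of $k$, and let $i=3-j$. Put $u^0(t)=(t-a)(1,2)$ and
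\[
u^k(t)=u^{k-1}(t)+e_j\int_a^t\bigl(2\cdot\one_{W_{k+1}}+\one_{G_{k+1}}\bigr)\Delta\tau,
\]
where $e_1,e_2$ is the standard basis. Both components of $(u^k)^\Delta$ are at least $1$. By
induction,
\begin{equation}\label{speeds}
(u^k_i)^\Delta=k+1+\one_{G_k},\qquad
(u^k_j)^\Delta=k+2\cdot\one_{W_{k+1}}+\one_{G_{k+1}}\qquad\text{on }W_k,
\end{equation}
and $(u_i^k)^\Delta\le k$ off $W_k$. By \eqref{size}, $u^k$ converges to a function $u$, and
\begin{equation}\label{tail}
\|u^h-u^k\|\le\gamma_k\quad(h>k),\qquad\|u-u^k\|\le\gamma_k.
\end{equation}
Also by \eqref{size}, the derivatives of $u^k$ and $u$ have $L^2$ norm at most $\sqrt{5(b-a)}+2$.
Put $C=(\sqrt{5(b-a)}+2)^2+2$.

Let $\epsilon_1$ be the diameter of $X_C$. For $k\ge2$, once generation $k$ is known, choose
$0<\epsilon_k\le2^{-k}$ so that $3\epsilon_k$ is at most $\mu(s)$ for each $s\in G_k$, at most the
length of each block of this generation, and at most $\dist(S,\T\setminus N_k)$.

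\emph{Step 2. The penalty of stage $k$.}
For $l\in\{1,2\}$ and $q\in\{k,\dots,k+3\}$, let $E_{l,q}=\{(u^k_l)^\Delta>q\}$, and let $Z_{l,q}$ be
the closure of $\sigma(E_{l,q})$. The set $E_{l,q}$ is a finite union of sets $W_h$ and $G_h$, hence
of intervals $[c,d)$ with $c=a$ or $c$ right-scattered. Consequently,
\begin{equation}\label{read}
\sigma(t)\in Z_{l,q}\ \Longrightarrow\ t\in E_{l,q}\qquad\text{for a.e. }t.
\end{equation}
Let $\phi_{l,q}\ge0$ be smooth with zero set $u^k(Z_{l,q})$. Let $\theta_k:\R^2\to[0,1]$ be smooth,
equal to $1$ within distance $\epsilon_k$ of the image under $u^k$ of the blocks of generation $k$,
and supported within distance $2\epsilon_k$ of that image. Define
\[
\Psi_k(y,v)=\theta_k(y)\sum_{l=1}^2\sum_{q=k}^{k+3}\phi_{l,q}(y)\,\psi(v_l-q),\qquad
\mathcal P_k(y)=\int_a^b\Psi_k(y^\sigma,y^\Delta)\Delta t.
\]
Then $\mathcal P_k(u^k)=0$. Since $\Psi_k$ is uniformly Lipschitz in $v$ and $u^k$ is Lipschitz,
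$\mathcal P_k$ is continuous at $u^k$ for $\|\cdot\|$. We claim:
\begin{quote}
If $y\in X_C$, $y(b)=u^k(b)$, $\mathcal P_k(y)=0$, and $|y-u^k|\le\epsilon_k$ on the blocks of
generation $k$, then $y=u^k$ on $N_k$.
\end{quote}
Fix a block $[c,d]$ of generation $k$, with core $[c',d']$, and put $\eta=y-u^k$. For a.e.\
$t\in[c,d)$,
\begin{equation}\label{limit}
y_l^\Delta(t)>q\quad\Longrightarrow\quad y^\sigma(t)\in u^k(Z_{l,q}).
\end{equation}
Here $Z_{i,k+1}=\sigma(G_k)$ and $Z_{i,k+2}=\emptyset$. Thus $y_i^\Delta\le k+2$. If
$y_i^\Delta(t)>k+1$, then $y^\sigma(t)=u^k(\sigma(s))$ for some $s\in G_k$, and therefore
$|\sigma(t)-\sigma(s)|\le\epsilon_k$. Each point of $\sigma(G_k)$ is preceded by a gap of length at
least $3\epsilon_k$. So $\sigma(s)$ is the largest point of $\sigma(G_k)$ not exceeding $\sigma(t)$.
It follows that $s=t$ if $t$ is a gate, and that otherwise $s=c$ and $y^\sigma(t)=u^k(c')$.

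At a gate $t$ we have $y_i^\Delta(t)\ge k+2-2/3$, so $\eta(\sigma(t))=0$. With the boundary values
this gives $\eta(c')=\eta(d)=0$. Let $t^*$ be the last point of $[c',d]$ where $y$ takes the value
$u^k(c')$. By the previous paragraph and \eqref{speeds}, $\eta_i^\Delta\le0$ a.e.\ on $[t^*,d)$. Hence
\[
0=\eta_i(d)\le\eta_i(t^*)=u_i^k(c')-u_i^k(t^*).
\]
This forces $t^*=c'$ and $\eta_i=0$ on $[c',d]$. Since $u_i^k$ is injective, for $t\in[c',d)$ the
relation $y^\sigma(t)\in u^k(Z_{j,q})$ now implies $\sigma(t)\in Z_{j,q}$. Take
$q=(u^k_j)^\Delta(t)$ in \eqref{limit} and \eqref{read}. We obtain $\eta_j^\Delta\le0$ a.e.\ on
$[c',d)$, so $\eta_j=0$ on $[c',d]$ as well. The claim is proved.

\emph{Step 3. The Lagrangian.}
Let $Y_k$ be the closed set of $y\in X_C$ such that $|y-u^k|\le\epsilon_k$ on the blocks of
generation $k$ and $\max_{N_k}|y-u^k|\ge\epsilon_{k+1}/2$. By the claim and Lemma~\ref{cpt}, there is
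$\lambda_k>0$ with
\[
\mathcal P_k(y)+|y(b)-u^k(b)|\ge2\lambda_k\qquad(y\in Y_k).
\]
Choose $A_k>C/\lambda_k$. Then choose $0<\gamma_k\le\min\{\lambda_k,\epsilon_{k+1}/2\}$ so that
$A_k\mathcal P_k(y)\le2^{-k}$ whenever $\|y-u^k\|\le\gamma_k$. These choices involve only generations
$1,\dots,k+1$, so the induction is complete. Set
\[
L(y,v)=|v|^2+\sum_{k\ge1}A_k\Psi_k(y,v),\qquad\beta=u(b).
\]
Since $\Psi_k=0$ for $|v|\le k$, this Lagrangian is regular. By \eqref{tail}, $\cL(u)\le C-1$.

\emph{Step 4. The singular set.}
Let $y$ satisfy \eqref{BC} and $\cL(y)\le C$. Then $y\in X_C$, $\mathcal P_k(y)<\lambda_k$ and
$|y(b)-u^k(b)|\le\lambda_k$, so $y$ lies in no $Y_k$. If $|y-u^k|\le\epsilon_k$ on the blocks of
generation $k$, as is the case for $k=1$, then $|y-u^k|<\epsilon_{k+1}/2$ on $N_k$. By \eqref{tail},
the same hypothesis then holds for $k+1$. We conclude that
\begin{equation}\label{close}
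|y-u|\le\epsilon_{k+1}\quad\text{on }N_k\qquad(k\ge1).
\end{equation}
On a block of generation $k\ge2$ we have $u_1^\Delta\ge k$ and $|y-u|\le\epsilon_k$, so the mean of
$y_1^\Delta$ is at least $k-1$. These blocks cover $S$ and their lengths tend to zero. Hence the
singular set of $y$ contains $S$, and \eqref{Lav} holds.

Finally, let $y$ be a minimizer and $t\in\T\setminus S$. By Theorem~\ref{main} we may assume that $t$
is not an endpoint of a gap. There is $k$ with $t\in N_k\setminus N_{k+1}$. Then
$\dist(u(t),u(S))\ge\dist(t,S)\ge3\epsilon_{k+1}$, and \eqref{close} gives $y(t)\notin u(S)$. The
supports of the functions $\theta_h$ shrink to $u(S)$, so only finitely many meet a small
neighborhood of $y(t)$. On a short nondegenerate interval containing $t$, $|Q|$ is therefore at most
a constant times $1+|y^\Delta|$. By item 3 of Theorem~\ref{main}, $t$ is not singular.
\end{proof}

We leave open whether the conditions of Theorem~\ref{aut} are sufficient when $n=1$.

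\section{Applications}\label{sec:app}

We first state a version of Theorem~\ref{main} whose hypotheses involve only $L$ and $g$.

\begin{Cor}
Under \eqref{data}, every local minimizer of \eqref{P}--\eqref{BC} is locally Lipschitz on an open
set of full $\Delta$-measure and satisfies \eqref{EL} a.e. Suppose in addition that $L$ is convex in
$v$, that $g$ is affine in $v$, and that $|\partial_2L|+|\partial_2g|\le C(1+|L|)$ for $(y,z)$ in
bounded sets. Then every local minimizer is Lipschitz and satisfies the integral form on $[a,b]$.
\end{Cor}

\begin{proof}
Apply Remark~\ref{rem:H} and Theorem~\ref{main}. Under the additional assumptions $K$ is convex in
$v$ and $Q$ is integrable.
\end{proof}

Next we determine the time scales on which the theorem of Clarke and Vinter remains true.

\begin{Cor}
Let $n\ge2$. The following are equivalent:
\begin{enumerate}
\item all minimizers of all regular autonomous problems on $[a,b]$ are Lipschitz;
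\item all of them satisfy the integral form of the Euler--Lagrange equation on $[a,b]$;
\item no point of $[a,b]$ is surrounded by gaps.
\end{enumerate}
These properties hold on every subinterval if and only if $[a,b]$ has finitely many gaps.
\end{Cor}

\begin{proof}
The equivalence follows from item 3 of Theorem~\ref{main} and from Theorem~\ref{aut}, where $S$ may
be a single point. If there are finitely many gaps, no point is surrounded by gaps. Otherwise some
strictly monotone sequence of right-scattered points converges, and its limit is surrounded by gaps
in a subinterval that has it as an endpoint.
\end{proof}

For instance, on the quantum time scale $\{0\}\cup\{q^{-k}:k\ge0\}$, $q>1$, there is a regular
autonomous problem with the Lavrentiev gap \eqref{Lav}. If the real interval $[-1,0]$ is attached to
this time scale, all minimizers of regular autonomous problems on the whole of it are Lipschitz. On
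the Cantor set, the possible singular sets for $n\ge2$ are the closed subsets that contain no
endpoint of a removed interval, whether or not $L$ depends on $t$.

Our last example shows that (H1) cannot be weakened to integrability of $\partial_4L[y_*]$ in
Theorem~\ref{main}, and that the condition at $b$ cannot be removed from Theorem~\ref{global}(c).

\begin{Ex}\label{ex}
Let $\T$ be the real interval $[-1,0]$ and $u(t)=-|t|^{2/3}$. There is a smooth convex $\Theta\ge0$
such that $u$ is the only minimizer of
\[
\int_{-1}^0\bigl(y'^2+z^2\,\Theta(y')\bigr)dt,\qquad
z(t)=\int_{-1}^t\bigl(y(\tau)^3+\tau^2\bigr)^2d\tau,\qquad y(-1)=-1,\quad y(0)=0.
\]
Along $u$ we have $z=0$, so $\partial_4L[u]=0$, $p=0$, $Q=0$ and $P=2u'$. We are in the convex case
and (H2) holds. Equation \eqref{EL} reads $u''=0$, and it fails at every point of $[-1,0)$.

To construct $\Theta$, put $t_k=-2^{-k}$, $M_k=u'(t_k)/2$ and $\epsilon_k=|u(t_k)|/4$ for $k\ge0$, and
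let $C=\int_{-1}^0u'^2dt$. Let $y\in X_C$, $y(0)=0$ and $\eta=y-u$. Suppose that $|\eta|\le\epsilon_k$
on $[-1,t_k]$ and $\int_{-1}^0z^2\psi(y'-M_k)\,dt=0$. We claim that $y=u$. Otherwise, let $T<0$ be the
largest point such that $\eta=0$ on $[-1,T]$, and put $s=\max\{T,t_k\}$. Then $\eta(s)\le|u(s)|/4$. On
$(s,0)$ we have $z>0$, hence $y'\le M_k\le u'/2$ a.e. This gives
$0=\eta(0)\le\eta(s)-|u(s)|/2<0$, which proves the claim.

By Lemma~\ref{cpt}, there is $A_k>0$ such that $A_k\int_{-1}^0z^2\psi(y'-M_k)\,dt>C$ for all
$y\in X_C$ with $y(0)=0$, $\max_{[-1,t_k]}|\eta|\le\epsilon_k$ and
$\max_{[-1,t_{k+1}]}|\eta|\ge\epsilon_{k+1}$. Let $\Theta(v)=\sum_kA_k\psi(v-M_k)$, a locally finite
sum. If $y$ satisfies the boundary conditions and $\cL(y)\le\cL(u)=C$, then induction gives
$|\eta|\le\epsilon_k$ on $[-1,t_k]$ for all $k$. Hence $y=u$.
\end{Ex}

\end{document}
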